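# A short proof of the duality theorem for differential inclusions with endpoint and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Mahmudov's sufficient condition of optimality and his duality theorem for $k$-th order differential inclusions (DFIs) are both deduced from one identity. It writes the difference of the primary and dual costs as a sum of nonnegative terms, which vanish exactly when the Euler-Lagrange and transversality conditions hold. The printed duality theorem needs two corrections: a sign in the dual functional, and the hypothesis that these conditions can be satisfied. Examples show that it is false without either one. The hypothesis is then removed for closed convex problems of linear growth whose solution set is bounded.

## 1. Introduction

The subject of this note is the following Mayer problem from Mahmudov's paper [4]:

$$\text{minimize } f(x(0),x(T)), \tag{1}$$

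$$\text{(PHC)}\qquad x^{(k)}(t)\in F(x(t),t)\quad\text{a.e. } t\in[0,T], \tag{2}$$

$$\big(x^{(i)}(0),x^{(i)}(T)\big)\in S,\quad i=0,\dots,k-1, \tag{3}$$

$$x(t)\in X(t)\quad \forall t\in[0,T]. \tag{4}$$

Here $k\ge1$, $F(\cdot,t):\mathbb R^n\rightrightarrows\mathbb R^n$, $S\subseteq\mathbb R^{2n}$, $X(t)\subseteq\mathbb R^n$ and $f:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$. Let $AC^{k-1}$ be the space of functions $[0,T]\to\mathbb R^n$ with absolutely continuous derivatives up to order $k-1$. An arc $x\in AC^{k-1}$ is *feasible* if it satisfies (2)-(4) and has finite cost. We assume that such an arc exists.

For convex data, Theorem 3.1 of [4] says that certain conditions (a)-(d) suffice for optimality. The main result, Theorem 4.1 of [4], says that for an optimal arc these conditions characterize the solutions of a dual problem (PHC\*), and that the two optimal values coincide. Its proof obtains the equality of values by assuming dual variables that satisfy (a)-(d). The corresponding theorem of the earlier paper [3] includes the conditions of its sufficiency theorem among the hypotheses, but the statement in [4] does not.

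We prove the complete conclusion under this hypothesis, for every $k$ and even for nonconvex data. **Without it the statement is false** (Example 4.1), so no unconditional proof is possible. All comparisons below refer to the arXiv text [4]; for later work on the same subject see [5].

The idea of adding Fenchel inequalities and integrating by parts is due to Rockafellar [7], who applied it to first order convex problems of Bolza. It also underlies Theorem 4.1 of Pennanen and Perkkiö [6]. We claim no novelty for this idea. Here it is applied directly to (PHC), with a separate term for each constraint. Thus there is no reduction to a first order system, and no conjugate of a sum has to be computed.

The argument in [4] expands a $k$-fold integration by parts twice, passes through the subdifferential of the Hamiltonian, uses two results from the book [2], and treats the converse separately. All of this is replaced by Lemma 3.1, whose proof uses only the definitions and one telescoping sum.

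The material is arranged as follows.

*Section 2* contains the notation and Green's formula.

*Section 3* proves the identity and the sufficient condition of optimality.

*Section 4* deduces the duality theorem and shows that both corrections are needed. The simplified proof is complete at that point.

*Section 5* is a supplement. It proves the equality of values without assuming that multipliers exist, and applies this to linear and polyhedral DFIs.

## 2. Notation and preliminary facts

For a set $C$ and a point $z\in C$, the support function and the dual of the cone of tangent directions are

$$W_C(\zeta)=\sup_{c\in C}\langle c,\zeta\rangle,\qquad K_C^*(z)=\{\zeta:\langle c-z,\zeta\rangle\ge0\ \ \forall c\in C\}.$$

The conjugate $f^*$ and the subdifferential $\partial f$ are defined by the usual formulas of convex analysis. For $z\in C$, respectively $z\in\operatorname{dom}f$, introduce the *defects*

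$$\Delta_C(z;\zeta)=W_C(\zeta)-\langle z,\zeta\rangle=\sup_{c\in C}\langle c-z,\zeta\rangle,$$

$$\Delta_f(z;\zeta)=f(z)+f^*(\zeta)-\langle z,\zeta\rangle=\sup_c\big[\langle c-z,\zeta\rangle-f(c)+f(z)\big].$$

The choice $c=z$ shows that both are nonnegative. By definition,

$$\Delta_C(z;\zeta)=0\iff-\zeta\in K_C^*(z),\qquad \Delta_f(z;\zeta)=0\iff\zeta\in\partial f(z). \tag{5}$$

Put $G(t)=\operatorname{gph}F(\cdot,t)$. The locally adjoint mapping is

$$F^*(v^*;(x,v),t)=\{x^*:(x^*,-v^*)\in K^*_{G(t)}(x,v)\}.$$

For $x,p\in AC^{k-1}$ and $i=0,\dots,k-1$, with $j=k-1-i$, write

$$Lp=(-1)^kp^{(k)},\qquad e_ix=\big(x^{(i)}(0),x^{(i)}(T)\big),\qquad b_ip=(-1)^j\big(p^{(j)}(0),-p^{(j)}(T)\big).$$

The derivative of the absolutely continuous function $\sum_{j=0}^{k-1}(-1)^j\langle x^{(k-1-j)},p^{(j)}\rangle$ telescopes to $\langle x^{(k)},p\rangle-\langle x,Lp\rangle$. Integration gives Green's formula:

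$$\sum_{i=0}^{k-1}\langle e_ix,b_ip\rangle+\int_0^T\big[\langle x^{(k)},p\rangle-\langle x,Lp\rangle\big]dt=0. \tag{6}$$

## 3. Sufficient condition of optimality for (PHC)

A *collection* is a triple $y=(p,q,\mu)$ with $p\in AC^{k-1}$, $q:[0,T]\to\mathbb R^n$ and $\mu\in\mathbb R^{2n}$. In [4] these variables are called $x^*$, $\upsilon^*$ and $(\mu^*(0),\mu^*(T))$. The Euler-Lagrange and transversality conditions for $y$ along a feasible arc $x$ are:

(a) $Lp(t)-q(t)\in F^*\big(p(t);(x(t),x^{(k)}(t)),t\big)$ and $q(t)\in K^*_{X(t)}(x(t))$ a.e.;

(b) $x^{(k)}(t)$ maximizes $\langle\cdot,p(t)\rangle$ over $F(x(t),t)$ a.e.;

(c) $b_0p+\mu\in\partial f(e_0x)$ and $\mu\in K_S^*(e_0x)$;

(d) $-b_ip\in K_S^*(e_ix)$ for $i=1,\dots,k-1$.

These are the conditions of [4], with the elements of the dual cones in (a) and (c) named $q(t)$ and $\mu$. Condition (b) follows from (a): test the inequality defining $K^*_{G(t)}$ at the points $(x(t),v)$ with $v\in F(x(t),t)$.

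Whenever the integrand is measurable, define

$$J^*(y)=-f^*(b_0p+\mu)-W_S(-\mu)-\sum_{i=1}^{k-1}W_S(b_ip)-\int_0^T\big[W_{G(t)}(q-Lp,p)+W_{X(t)}(-q)\big]dt. \tag{7}$$

For any feasible $x$, the integrand is a.e. at least the integrable function $\langle x^{(k)},p\rangle-\langle x,Lp\rangle$. So $J^*(y)\in[-\infty,+\infty)$ is well defined. Under (a) the integrand equals this function a.e., by (5), and its measurability is then automatic.

**Lemma 3.1** *Let $x$ be feasible and let $J^*(y)$ be defined. Then $J^*(y)\le f(e_0x)$, with equality if and only if $y$ satisfies (a)-(d) along $x$.*

**Proof.** We have the identity

$$\begin{aligned}
f(e_0x)-J^*(y)={}&\int_0^T\Big[\Delta_{G(t)}\big((x,x^{(k)});(q-Lp,p)\big)+\Delta_{X(t)}(x;-q)\Big]dt\\
&+\Delta_f(e_0x;b_0p+\mu)+\Delta_S(e_0x;-\mu)\\
&+\sum_{i=1}^{k-1}\Delta_S(e_ix;b_ip).
\end{aligned}\tag{8}$$

Indeed, the two sides differ only by the inner products contained in the defects. In these $q$ and $\mu$ cancel, and the remaining sum is zero by (6).

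All defects are nonnegative, which gives the inequality. By (5), the three lines on the right of (8) vanish exactly when (a), (c) and (d) hold, respectively. Finally, (a) implies (b). □

**Theorem 3.1** *If a collection $y$ satisfies (a)-(d) along a feasible arc $\tilde x$, then $\tilde x$ is optimal in (PHC).*

**Proof.** By Lemma 3.1, $f(e_0\tilde x)=J^*(y)\le f(e_0x)$ for every feasible $x$. □

## 4. Duality for $k$-th order DFIs

Call a collection *admissible* if $q$ is absolutely continuous, as required in [4], and both terms under the integral in (7) are measurable. The dual problem is

$$\text{(PHC}^*\text{)}\qquad\text{maximize } J^*(y)\text{ over the admissible collections } y.$$

The function $M_F(x^*,v^*)$ of [4] equals $-W_{G(t)}(-x^*,v^*)$. Hence this is the dual problem of [4], except for the sign discussed in Remark 4.1. Denote the optimal values of (PHC) and (PHC\*) by $\alpha$ and $\alpha^*$.

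**Theorem 4.1** *Let $\tilde x$ be optimal in (PHC).*

*(i) One has $\alpha^*\le\alpha$. An admissible collection satisfies (a)-(d) along $\tilde x$ if and only if it solves (PHC\*) and $\alpha^*=\alpha$.*

*(ii) Suppose that some admissible collection satisfies (a)-(d) along $\tilde x$. Then $\alpha^*=\alpha$, and the solutions of (PHC\*) are exactly the admissible collections that satisfy (a)-(d) along $\tilde x$.*

**Proof.** By Lemma 3.1 with $x=\tilde x$, every admissible $y$ obeys

$$J^*(y)\le\alpha^*\le\alpha,$$

and the two ends are equal exactly when (a)-(d) hold. This is (i). Under the hypothesis of (ii), part (i) gives $\alpha^*=\alpha$, and then (i) becomes the asserted equivalence. □

The regularity of $q$ was not used, so the theorem holds for any class of collections on which $J^*$ is defined. Moreover, if (PHC\*) has a solution, the conclusion of (ii) implies its hypothesis. In that case the hypothesis cannot be weakened.

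**Remark 4.1** In [4] the second argument of $f^*$ is printed as $\mu^*(T)+(-1)^{k-1}x^{*(k-1)}(T)$. Formula (7) has $(-1)^k$ there, in agreement with (c). To see that the change is needed, take $n=k=1$, $f=0$, $F\equiv\{0\}$, $X\equiv\mathbb R$ and $S=\{(-1,-1)\}$. Then $\alpha=0$ and the zero collection satisfies (a)-(d). However, at $p\equiv\lambda$, $q=0$, $\mu=(-\lambda,-\lambda)$ the printed functional equals $2\lambda$, so it is unbounded above.

The next example adapts a familiar duality gap from conic programming. It shows that the hypothesis in (ii) cannot be omitted.

**Example 4.1** Let $k$ be arbitrary, $n=3$, $F\equiv\{0\}$, $f(x(0),x(T))=x_2(0)$, and

$$X(t)\equiv Q=\{\xi:\xi_1\ge0,\ \xi_3\ge0,\ \xi_2^2\le\xi_1\xi_3\},\qquad S=\{\xi:\xi_1=0,\ \xi_2\ge-1\}\times\mathbb R^3.$$

All the data are closed and convex. Every feasible arc has $x_1(0)=0$ and hence $x_2(0)=0$. So $\tilde x=0$ is optimal and $\alpha=0$. The collection $y_0=(0,0,\nabla f)$ has $J^*(y_0)=-1$.

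Now replace $Q$ by $Q-(\varepsilon,0,0)$, where $\varepsilon>0$. The constant arc $(0,-1,1/\varepsilon)$ becomes feasible, with cost $-1$, and the dual functional becomes $J^*(y)-\varepsilon\int_0^Tq_1\,dt$. Lemma 3.1 for the shifted problem gives

$$J^*(y)-\varepsilon\int_0^Tq_1\,dt\le-1$$

for every admissible $y$. Letting $\varepsilon\to0$, we find $\alpha^*=-1<\alpha$. Thus the values differ, and by Theorem 4.1(i) the dual solution $y_0$ violates (a)-(d).

## 5. Duality for DFIs of linear growth; linear and polyhedral problems

### 5.1 Equality of the optimal values

It is a classical principle that compactness in the primary problem excludes a duality gap; see [10], or [1, Theorem A.27] for a conic version. Related theorems for problems of Bolza are in [6, 8, 9], where [6, 9] treat state constraints by dual arcs of bounded variation. We apply the principle directly to (PHC\*), keeping $q$ absolutely continuous and assuming no interior point condition.

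Let $\mathbb B$ be the closed unit ball and $H^j=W^{j,2}([0,T],\mathbb R^n)$. A mapping $C(\cdot)$ with nonempty closed values is *measurable* if $t\mapsto\operatorname{dist}(z,C(t))$ is measurable for each $z$. We use the standard interchange rule [11, Theorem 14.60]: if such a mapping has an $L^2$ selection and $a\in L^2$, then $W_{C(t)}(a(t))$ is measurable and

$$\int_0^TW_{C(t)}(a(t))\,dt=\sup\Big\{\int_0^T\langle g,a\rangle\,dt:\ g\in L^2,\ g(t)\in C(t)\text{ a.e.}\Big\}. \tag{9}$$

**Theorem 5.1** *Assume the following.*

*(H1) The function $f$ is convex and lower semicontinuous, and the sets $S$, $G(t)$, $X(t)$ are nonempty, closed and convex.*

*(H2) For every $t$ and $\varepsilon>0$, one has $X(s)\subseteq X(t)+\varepsilon\mathbb B$ for all $s$ near $t$.*

*(H3) The mapping $G$ is measurable, and there is a constant $\kappa$ such that $|v|\le\kappa(1+|u|)$ for all $t$ and all $(u,v)\in G(t)$.*

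*(H4) The set of optimal arcs is nonempty and bounded in $L^2$.*

*Then $\alpha^*=\alpha$. For every optimal $\tilde x$, an admissible collection solves (PHC\*) if and only if it satisfies (a)-(d) along $\tilde x$.*

**Proof.** Fix an optimal $\tilde x$. By Theorem 4.1(i), it suffices to derive a contradiction from $\alpha^*<\gamma<\alpha$.

*Step 1: separation.* Let $Z$ be the convex set of tuples $z=(c,s_0,\dots,s_{k-1},u,v,w)$ such that

$$c\in\operatorname{dom}f,\quad s_i\in S,\quad u,v,w\in L^2,\quad (u(t),v(t))\in G(t),\quad w(t)\in X(t)\ \text{ a.e.}$$

Let $Y$ be the Hilbert space $H^k\times H^1\times\mathbb R^{2n}$. For any tuple $z$, whether or not it lies in $Z$, define $Rz\in Y$ by

$$(Rz,y)_Y=\langle c,b_0p+\mu\rangle-\langle s_0,\mu\rangle+\sum_{i=1}^{k-1}\langle s_i,b_ip\rangle+\int_0^T\big[\langle u,q-Lp\rangle+\langle v,p\rangle-\langle w,q\rangle\big]dt.$$

For $x\in H^k$ put $z(x)=(e_0x,e_0x,\dots,e_{k-1}x,x,x^{(k)},x)$. Then $Rz(x)=0$ by (6). By (H3), $\tilde x^{(k)}$ is essentially bounded, so $z(\tilde x)\in Z$.

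By (H2), each function $\operatorname{dist}(\xi,X(\cdot))$ is lower semicontinuous, so $X$ is measurable. Applying (9) to $G$ and $X$, we see that every $y\in Y$ is admissible and

$$J^*(y)=\inf_{z\in Z}\big[f(c)-(Rz,y)_Y\big]. \tag{10}$$

We claim that $(0,\gamma)$ lies in the closure of the convex set $D=\{(Rz,r):z\in Z,\ r\ge f(c)\}$. Otherwise there are $y\in Y$, $\lambda\in\mathbb R$ and $\delta>0$ with

$$\lambda r-(Rz,y)_Y\ge\lambda\gamma+\delta\quad\text{on }D.$$

Since $(0,\alpha)\in D$, we get $\lambda>0$. Then (10) gives $J^*(y/\lambda)>\gamma>\alpha^*$, which is impossible. Hence there are $z_m\in Z$ with

$$Rz_m\to0,\qquad\limsup_m f(c_m)\le\gamma. \tag{11}$$

*Step 2: compactness.* Consider any sequence $z_m\in Z$ such that $Rz_m\to0$ and $(u_m)$ is bounded in $L^2$. We show that, along a subsequence, $u_m\to x$ in $L^2$ and $c_m\to e_0x$, where $x\in H^k$ satisfies (2)-(4).

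Define $x_m\in H^k$ by $x_m^{(k)}=v_m$, taking as $x_m(0),\dots,x_m^{(k-1)}(0)$ the first $n$ coordinates of $c_m,s_{1,m},\dots,s_{k-1,m}$. Subtracting $Rz(x_m)=0$ gives

$$\begin{aligned}
(Rz_m,y)_Y={}&\langle c_m-s_{0,m},\mu\rangle+\int_0^T\langle u_m-w_m,q\rangle\,dt+\int_0^T\langle x_m-u_m,Lp\rangle\,dt\\
&+\langle c_m-e_0x_m,b_0p\rangle+\sum_{i=1}^{k-1}\langle s_{i,m}-e_ix_m,b_ip\rangle.
\end{aligned}$$

By the choice of initial values, $p$ enters only through $(Lp,p(T),\dots,p^{(k-1)}(T))$. These data define an isomorphism of $H^k$ onto $L^2\times\mathbb R^{kn}$. Therefore $Rz_m\to0$ implies

$$\|x_m-u_m\|_2\to0,\quad c_m-e_0x_m\to0,\quad s_{i,m}-e_ix_m\to0,\quad\int_0^T\langle u_m-w_m,q\rangle\,dt\to0 \tag{12}$$

for $i=0,\dots,k-1$ and all $q\in H^1$.

By (12) and (H3), both $x_m$ and $x_m^{(k)}=v_m$ are bounded in $L^2$, so $(x_m)$ is bounded in $H^k$. A subsequence converges to some $x$, weakly in $H^k$ and strongly in $C^{k-1}$. By (12), $u_m\to x$ in $L^2$, $c_m\to e_0x$, and (3) holds. The $L^2$ selections of $G$ form a closed convex set, which is therefore weakly closed. This gives (2).

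To prove (4), fix $t$ and $\varepsilon>0$. Let $\varphi\ge0$ be smooth, with $\int_0^T\varphi\,ds=1$, and supported in the neighbourhood of $t$ given by (H2). The averages $\int_0^T\varphi w_m\,ds$ lie in the closed convex set $X(t)+\varepsilon\mathbb B$. By (12) they converge to $\int_0^T\varphi x\,ds$, which thus lies in the same set. Shrinking the support of $\varphi$ to $t$ and then letting $\varepsilon\to0$, we obtain $x(t)\in X(t)$.

*Step 3: conclusion.* By (H4), choose $\rho$ with $\|x-\tilde x\|_2<\rho$ for all optimal $x$. For the sequence in (11) put

$$\theta_m=\frac{\rho}{\max\{\rho,\|u_m-\tilde x\|_2\}},\qquad \hat z_m=(1-\theta_m)z(\tilde x)+\theta_mz_m\in Z.$$

Then $R\hat z_m\to0$ and $\|\hat u_m-\tilde x\|_2=\min\{\rho,\|u_m-\tilde x\|_2\}$. By convexity, $f(\hat c_m)\le\alpha$ for large $m$.

Apply Step 2 to $(\hat z_m)$. By lower semicontinuity, the limit arc $x$ has $f(e_0x)\le\alpha$. So $x$ is optimal, and $\|x-\tilde x\|_2<\rho$. Consequently $\theta_m=1$ for all large $m$ in the subsequence. Now (11) gives $f(e_0x)\le\gamma<\alpha$, a contradiction. □

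**Remark 5.1** Theorem 5.1 covers problems with no multipliers. Take $n=k=1$, $F\equiv[-1,1]$, $X\equiv[0,\infty)$, $S=\{0\}\times\mathbb R$ and the cost $x(T)$. Then (H1)-(H4) hold and $\tilde x=0$ is optimal. Condition (a) forces $p=0$, after which (c) would require $(0,1)\in\mathbb R\times\{0\}$. Thus $\alpha^*=\alpha=0$, but the dual supremum is not attained.

### 5.2 Linear and polyhedral problems

The applications in [4] concern the mappings

$$F(x)=Ax+BU\qquad\text{and}\qquad F(x)=\{v:Ax-Ev\le d\}, \tag{13}$$

with $k=3$ and $k=4$ respectively. Here $A,B,E$ are matrices, $d$ is a vector, and $U$ is convex and compact. Example 4.1 is of both types, so an additional hypothesis is needed for these problems as well.

**Corollary 5.1** *Let $k\ge1$ and let $F$ be one of the mappings (13). In the polyhedral case assume that $Ev\ge0$ only for $v=0$. Let $f$ be convex and lower semicontinuous, let $S$ and all $X(t)$ be closed and convex, and let (H2) hold. Suppose that an optimal arc exists, and that either it is unique or $S$ is bounded. Then the conclusions of Theorem 5.1 hold.*

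**Proof.** Both graphs are closed, convex and independent of $t$. The growth bound in (H3) is evident in the linear case. In the polyhedral case $\eta=\min_{|v|=1}\max_i(-Ev)_i$ is positive, and $\eta|v|\le|d-Ax|$ on the graph.

Condition (H4) is trivial if the optimal arc is unique. If $S$ is bounded, then the initial values $x^{(i)}(0)$ of feasible arcs are bounded, and (H4) follows from (H3) and Gronwall's inequality. □
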